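\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{^{\top}}
\newcommand{\wh}{\widehat}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Om}{\widetilde{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Short Proof of Asymptotic Normality for Factor-Adjusted
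Debiased Mediation Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mediation tests of Shi, Chen and Wang (2026) rest on the asymptotic
normality of a debiased Lasso fitted after the leading principal components of
the mediator residuals have been removed. The existing proof follows the
estimation error through the residuals, factors, loadings and nodewise
regressions. We give a short proof that needs the consistency of none of these.
Removing the principal components multiplies the residual Gram matrix by
$I-\Pi$, where the projection $\Pi$ has entries of order $1/p$. The population
precision matrix of the unadjusted errors therefore remains an entrywise
approximate inverse after adjustment. One inequality derived from this fact
controls both the Lasso and the nodewise normalizers. The only probabilistic
tools are scalar Bernstein and Gaussian tail bounds, and the precision matrix
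need not be sparse. We also weaken a relation between dimension and sample size
that the original proof uses tacitly, and show that the weakened form is
necessary.
\end{abstract}

\noindent{\it Keywords:} Approximate inverse; Factor model; High-dimensional
inference; Nodewise Lasso

\section{Introduction}

Deciding which of $p$ candidate mediators carry the effect of an exposure
requires a valid $p$-value for each mediator--outcome coefficient. When $p$ is
large relative to the sample size $n$, such $p$-values are usually obtained by
debiasing the Lasso \citep{zz14,vdg14,jm14}. For mediators whose errors share a
few latent factors, \citet{scw26} proposed Factor-Adjusted Debiased Mediation
Testing (FADMT). It regresses the mediators on the exposure, removes the
leading principal components of the residuals, and applies the debiased Lasso
to the remaining matrix $\hU$. Their main result, Theorem~1, writes the error
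of this estimator as a conditionally Gaussian vector plus a uniformly
negligible remainder.

The rows of $\hU$ are dependent, so the usual theory for random designs does
not apply directly. The analyses of such designs known to us first show that
$\hU$ is close to the matrix of true idiosyncratic errors, using the theory of
factor estimation \citep{bai03,flm13}. This route is taken for factor-augmented
regression by \citet{fly24}, and for principal component adjustment under
hidden confounding by \citet{cbm20}, \citet{gcb22} and \citet{smx24}.
\citet{scw26} extend it to estimated residuals. Their proof uses two
propositions and twelve lemmas, which give rates for the factors and loadings,
a restricted eigenvalue condition, and consistency of the nodewise regressions.

The theorem itself, however, is stated in terms of $\hU$ and never compares
$\hU$ with its target. It requires only that the Lasso have a small $\ell_1$
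error and that the nodewise normalizers stay away from zero. We obtain both
from one identity. Let $S$ and $\hS$ be the Gram matrices before and after
adjustment, let $\Pi$ project onto the removed eigenvectors of $S$, and let
$\Theta$ be the population precision matrix of the \emph{unadjusted} errors.
Since $\hS=S(I-\Pi)$,
\begin{equation}\label{eq:identity}
I-\Theta\hS=\Pi+(I-\Theta S)(I-\Pi).
\end{equation}
The entries of $I-\Theta S$ are small by Bernstein's inequality. Those of $\Pi$
are $O(1/p)$, because $S$ has a bounded diagonal and the removed eigenvalues
are of order $p$. It does not matter which directions are removed.

This paper makes three contributions. First, it proves Theorem~1 of
\citet{scw26} from one concentration lemma and one short proposition, with no
factor estimation theory, eigenvector perturbation bound or covering argument.
Their Corollary~1 on null $p$-values follows. Second, several of their
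hypotheses, including sparsity of the precision matrix, are shown to be
unnecessary. Third, it settles the relation required between $n$ and $p$. Their
statement lists none, while their proof uses $n=O(p\log n\log p)$. We prove the
theorem under a weaker condition and show that it fails without that condition.
Their Theorem~2 on false discovery rates takes Theorem~1 and Corollary~1 as
hypotheses, and we make no claim about it.

Several ingredients come from earlier work. The debiasing expansion and the use
of the nodewise optimality conditions are due to \citet{zz14} and
\citet{vdg14}, and the Lasso calculation is the standard one of
\citet[Chapter~6]{bvdg11}. For independent rows, \citet{jm14} used the
population precision matrix as an entrywise approximate inverse of the Gram
matrix. Turning an approximate inverse into an inequality valid for all vectors
is the contrast matrix idea of \citet[Lemma~3]{jn11}. That pervasive factors
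give eigenvectors with small entries is familiar at the population level
\citep{fwz18}. Nodewise debiasing without a sparse precision matrix was studied
for independent rows by \citet{vdg19} and \citet{ss22}. What we add is the use
of \eqref{eq:identity} to carry the approximate inverse through the adjustment,
and the resulting proof.

Throughout, $[p]=\{1,\dots,p\}$, $e_j$ is the $j$th coordinate vector, $v_J$ is
the restriction of $v$ to $J\subset[p]$, and $\one_J$ is the indicator vector
of $J$. For $x\in\RR^n$ put $\|x\|_n=\|x\|_2/\sqrt n$. The largest absolute
entry of a matrix is $\|A\|_{\max}$, the $k$th largest eigenvalue of a
symmetric matrix is $\mu_k(A)$, and $\preceq$ is the positive semidefinite
order. We use $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$, extended to
vectors by taking the supremum over unit directions. Limits are taken as
$n,p\to\infty$. The constant $C$ does not depend on $n$ or $p$ and may change
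between occurrences.

Section~2 recalls the model and the estimator, Section~3 states the results,
and Section~4 concludes. All proofs are in the Supplementary Material that
follows the references.

\section{Methodology}

The model and procedure in this section are those of \citet{scw26}. We write
$\alpha$ for their $\alpha_m$ and $\hS$ for their $\hS_U$.

\subsection{Problem Setup}

We observe $n$ i.i.d.\ triples consisting of an outcome $y_i$, an exposure
$s_i$ and mediators $m_i\in\RR^p$, with
\[
y_i=s_i\alpha_s+m_i\T\alpha+\xi_i,\qquad
m_i=s_i\gamma_s+r_i,\qquad r_i=Bf_i+u_i .
\]
Here $r_i$ is independent of $s_i$, and $\xi_i$ is independent of $(s_i,m_i)$.
The factors $f_i\in\RR^K$ and the idiosyncratic errors $u_i\in\RR^p$ are
centered and uncorrelated with each other, $\Cov(f_i)=I_K$, and $K$ is fixed.
With $\Sigma_u=\Cov(u_i)$, put
\[
\Sigma_R=\Cov(r_i)=BB\T+\Sigma_u,\qquad \Theta=\Sigma_R^{-1}.
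\]
Stacking the observations gives $y,s,\xi\in\RR^n$ and $M,R\in\RR^{n\times p}$.
Let $\cF=\sigma(s,M)$, and let $s_\alpha$ be the number of nonzero coordinates
of $\alpha$.

\subsection{Latent Factor Adjustment}

Regressing $M$ on $s$ leaves the residuals $\wh R=(I-ss\T/s\T s)R$, with Gram
matrix $S=\wh R\T\wh R/n$. Let the columns of $\wh F/\sqrt n$ be the $K$
leading left singular vectors of $\wh R$, and set
\[
\hU=(I-\wh F\wh F\T/n)\wh R,\qquad \hS=\hU\T\hU/n .
\]
Thus $\hU$ is obtained by deleting the first $K$ terms of the singular value
decomposition of $\wh R$. If $\Pi$ is the orthogonal projection onto the
corresponding right singular vectors, then
\begin{equation}\label{eq:svd}
\hU=\wh R(I-\Pi),\qquad \hS=S(I-\Pi),\qquad
0\preceq\hS\preceq S,\qquad \mu_K(S)\,\Pi\preceq S .
\end{equation}
The columns of $\hU$ are orthogonal to $s$ and $\wh F$, while those of $M-\hU$
lie in the span of $s$ and $\wh F$. Hence
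\begin{equation}\label{eq:score}
\hU\T y/n=\hS\alpha+\eta,\qquad\text{where }\eta=\hU\T\xi/n .
\end{equation}

\subsection{Test Statistic}

The initial estimator $\wh\alpha$ is the $a$-component of a minimizer of
$\frac12\|y-sa_1-\wh Fa_2-\hU a\|_n^2+\lambda\|a\|_1$ over $(a_1,a_2,a)$. By
orthogonality and \eqref{eq:score}, this amounts to
\begin{equation}\label{eq:lasso}
\wh\alpha\in\argmin_{a\in\RR^p}\Big\{\tfrac12\|\hU(a-\alpha)\|_n^2
-\eta\T(a-\alpha)+\lambda\|a\|_1\Big\}.
\end{equation}
The nodewise Lasso regresses column $j$ of $\hU$ on the other columns. Writing
its residual as $\hU\wh c_j$, we have
\begin{equation}\label{eq:node}
\begin{gathered}
\wh c_j\in\argmin_{c\in\RR^p:\ e_j\T c=1}
\Big\{\tfrac12\|\hU c\|_n^2+\lambda_j(\|c\|_1-1)\Big\},\\
\wh\tau_j^2=\|\hU\wh c_j\|_n^2+\lambda_j(\|\wh c_j\|_1-1).
\end{gathered}
\end{equation}
The tuning parameters are nonrandom, and ties in \eqref{eq:node} are broken by
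any measurable rule based on $\hU$. Let $\Om$ have rows
$\wh c_j\T/\wh\tau_j^2$, with $\Om=I$ if some $\wh\tau_j$ vanishes. The
debiased estimator and the $p$-value for $\alpha_j=0$ are
\[
\wh\alpha^d=\wh\alpha+\frac1n\Om\hU\T(y-\hU\wh\alpha),\qquad
p_{\alpha_j}=2-2\Phi\bigg(\frac{\sqrt n\,|\wh\alpha^d_j|}
{\wh\sigma\,[\Om\hS\Om\T]_{jj}^{1/2}}\bigg),
\]
where $\wh\sigma$ estimates the standard deviation of $\xi_i$ and $\Phi$ is the
standard normal distribution function.

\section{Theoretical Results}

Three rates appear below:
\[
\eps=\sqrt{\frac{\log p}{n}},\qquad \delta=\eps+\frac1p,\qquad
\rho=\eps+\frac1{\sqrt p}+r_{n,p},\quad\text{where }
r_{n,p}=\sqrt{\frac{\log n\log p}{n}}.
\]
The last is the tuning rate of \citet{scw26}. Note that $\delta=o(\rho)$.

\subsection{Regularity Conditions and an Approximate Inverse}

Let $c_0$ and $c_1$ be positive constants.

\begin{assumption}[Sub-Gaussianity]
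The triples $(s_i,f_i,u_i)$ are i.i.d., $\E s_i^2\ge c_1$, and each of
$\|s_i\|_{\psi_2}$, $\|f_i\|_{\psi_2}$, $\|u_i\|_{\psi_2}$ is at most $c_0$.
\end{assumption}

\begin{assumption}[Pervasiveness]
$B\T B\succeq c_1pI_K$.
\end{assumption}

\begin{assumption}[Loadings and idiosyncratic errors]
$\|B\|_{\max}\le c_0$ and $\Sigma_u\succeq c_1I$.
\end{assumption}

\begin{assumption}[Sparsity]
$s_\alpha+K+1=o\big(\sqrt n/(\log p\log n)\big)$.
\end{assumption}

\begin{rem}
Each assumption is part of the one with the same number in \citet{scw26}. We
omit their upper bounds on $B\T B/p$ and $\|\Sigma_u\|_1$, their lower bound on
the variances of products of errors, their two fourth-moment conditions, and
their sparsity condition on $\Sigma_u^{-1}$. The conventions that $K$ is fixed
and that $\Sigma_R=BB\T+\Sigma_u$ are the ones used in their proofs.
\end{rem}

The following proposition contains all that we need to know about $\hU$.

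\begin{proposition}\label{prop:key}
Suppose that Assumptions 1--3 hold and $\eps\to0$. There are a constant
$L\ge1$ and events $\cE\in\cF$ with $\PP(\cE)\to1$ on which
\begin{equation}\label{eq:inverse}
\max_j\hS_{jj}\le L,\qquad \|I-\Theta\hS\|_{\max}\le L\delta,
\end{equation}
and, for all $v\in\RR^p$ and all $J\subset[p]$ with $|J|\delta\le1$,
\begin{equation}\label{eq:key}
\|v_J\|_1\le L\sqrt{|J|}\,\|\hU v\|_n+L\delta|J|\,\|v\|_1 .
\end{equation}
\end{proposition}

Inequality \eqref{eq:key} puts no sparsity or cone restriction on $v$. We will
apply it to the Lasso error with $J$ the support of $\alpha$, and to $\wh c_j$
itself with $J=\{j\}$.

\subsection{Asymptotic Normality of the Debiased Estimator}

The last display in the proof of Theorem~1 of \citet{scw26} replaces $\rho$ by
$r_{n,p}$. This presupposes $n=O(p\log n\log p)$, which holds in their
motivating regime $p\ge n$. We need only
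\begin{equation}\label{eq:dim}
s_\alpha\sqrt n/p\to0 .
\end{equation}
Under Assumption~4, condition \eqref{eq:dim} is automatic when
$n=O(p\log n\log p)$, since then
$s_\alpha\sqrt n/p=O(s_\alpha\log n\log p/\sqrt n)$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--4 and \eqref{eq:dim} hold and that
$\xi_i\sim N(0,\sigma^2)$. Take $\lambda\asymp\rho$, and $\lambda_j\asymp\rho$
uniformly in $j$. Then
\begin{equation}\label{eq:main}
\sqrt n(\wh\alpha^d-\alpha)=Z+\Delta,\qquad
Z\mid\hU\sim N\big(0,\sigma^2\Om\hS\Om\T\big),\qquad
\|\Delta\|_\infty=o_P(1).
\end{equation}
More precisely, $\|\Delta\|_\infty=O_P(\sqrt n\,s_\alpha\rho^2)$.
\end{theorem}

\begin{corollary}\label{cor:p}
If in addition $\wh\sigma^2=\sigma^2+o_P(1)$, then for any $j$ with
$\alpha_j=0$,
\[
\sup_{t\in[0,1]}\big|\PP(p_{\alpha_j}\le t\mid\cF)-t\big|=o_P(1),
\]
and $p_{\alpha_j}$ is asymptotically independent of every $\cF$-measurable
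statistic.
\end{corollary}

\subsection{Necessity of the Dimension Condition}

Condition \eqref{eq:dim} excludes only those combinations of dimension and
sparsity at which the printed statement of \citet{scw26} is false.

\begin{proposition}\label{prop:sharp}
Let $p\to\infty$ and $\bar s\ge1$ be integer sequences with
$\bar s=o(\sqrt n/(\log p\log n))$ and $\bar s\sqrt n/p\not\to0$. Along a
subsequence there are Gaussian models with $s_\alpha\le\bar s$, satisfying
Assumptions 1--4 of \citet{scw26}, for which the estimator with
$\lambda=\lambda_j=\rho$ admits no decomposition of the form \eqref{eq:main}.
\end{proposition}

\begin{rem}
The obstruction comes from the term $p^{-1/2}$ in the penalty. The proof of
Theorem~\ref{thm:main} gives
$\|\Delta\|_\infty=O_P(\sqrt n\,s_\alpha\lambda\max_j\lambda_j)$ whenever
$(s_\alpha+1)\delta\to0$, $\lambda\ge4\sigma\sqrt L\,\eps$ and
$\min_j\lambda_j\ge\delta$. If all penalties equal a large constant times
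$\delta$, the remainder is therefore
$O_P(s_\alpha\log p/\sqrt n+s_\alpha\sqrt n/p^2)$.
\end{rem}

\section{Conclusion}

The Gaussian approximation behind FADMT can be proved without showing that the
latent factors are recovered. It is enough that the adjustment removes
directions whose eigenvalues are of order $p$. Such directions have small
entries, so removing them preserves an entrywise approximate inverse of the
Gram matrix, and that inverse controls both stages of the debiased Lasso.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

Section~\ref{sec:proofs} proves the results of Section~3, and
Section~\ref{sec:lemma} proves the one concentration lemma they use. The
complete proof of Theorem~\ref{thm:main} consists of Sections~\ref{sec:key},
\ref{sec:main} and~\ref{sec:lemma}. Inequalities are asserted for all
sufficiently large $n$.

\section{Proofs for Results in the Main Text}\label{sec:proofs}

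\subsection{Proof of Proposition \ref{prop:key}}\label{sec:key}

\begin{proof}
Let $\cE$ be the event \eqref{eq:conc} of Lemma~\ref{lem:conc}, and work on
$\cE$. By \eqref{eq:svd}, $\hS_{jj}\le S_{jj}\le C$. Weyl's inequality and
Assumption~2 give
\[
\mu_K(S)\ge\mu_K(\Sigma_R)-p\|S-\Sigma_R\|_{\max}
\ge(c_1-C\eps)p\ge c_1p/2 .
\]
The largest absolute entry of a positive semidefinite matrix lies on its
diagonal. So $\mu_K(S)\Pi\preceq S$ yields
\[
\|\Pi\|_{\max}=\max_j\Pi_{jj}\le\max_jS_{jj}/\mu_K(S)\le C/p .
\]
In particular, every column of $I-\Pi$ has $\ell_1$ norm at most $1+C$. By
\eqref{eq:identity},
\[
\|I-\Theta\hS\|_{\max}\le C/p+(1+C)\|I-\Theta S\|_{\max}\le C\delta .
\]

For \eqref{eq:key}, let $a$ equal $\sign(v)$ on $J$ and zero elsewhere. By the
Cauchy--Schwarz inequality,
\[
\|v_J\|_1=a\T\Theta\hS v+a\T(I-\Theta\hS)v
\le\|\hU\Theta a\|_n\|\hU v\|_n+C\delta|J|\,\|v\|_1 .
\]
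Finally, $\hS\preceq S$, $\Theta\preceq c_1^{-1}I$ and $|J|\eps\le1$ give
\[
\|\hU\Theta a\|_n^2\le a\T\Theta S\Theta a
\le a\T\Theta a+C\eps|J|^2\le C|J| .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{proof}
Put $h=\wh\alpha-\alpha$. By \eqref{eq:score},
$\sqrt n(\wh\alpha^d-\alpha)=Z+\Delta$ with
\begin{equation}\label{eq:ZD}
Z=\sqrt n\,\Om\eta,\qquad \Delta=\sqrt n\,(I-\Om\hS)h .
\end{equation}
Since $\xi$ is independent of $\cF$, we have
$\eta\mid\cF\sim N(0,\sigma^2\hS/n)$. As $\Om$ and $\hS$ are functions of
$\hU$, the vector $Z$ has the stated law.

Assumption~4 and \eqref{eq:dim} give $(s_\alpha+1)\delta\to0$, so
Proposition~\ref{prop:key} applies. On $\cE$, the Gaussian tail bound and a
union bound give
\begin{equation}\label{eq:noise}
\PP\big(\|\eta\|_\infty>2\sigma\sqrt L\,\eps\mid\cF\big)\le2/p .
\end{equation}
Because $\delta=o(\rho)$, we have $\lambda\ge4\sigma\sqrt L\,\eps$ and
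$\min_j\lambda_j\ge\delta$. It therefore suffices to bound $\Delta$ on
$\cE\cap\{\|\eta\|_\infty\le\lambda/2\}$.

\medskip\noindent\textbf{(a) The Lasso.}
Let $J$ be the support of $\alpha$. Compare the objective \eqref{eq:lasso} at
$\wh\alpha$ and at $\alpha$, using $\eta\T h\le\lambda\|h\|_1/2$ and
$\|\alpha\|_1-\|\wh\alpha\|_1\le2\|h_J\|_1-\|h\|_1$. This gives the first
inequality below, and \eqref{eq:key} gives the second:
\[
\|\hU h\|_n^2+\lambda\|h\|_1\le4\lambda\|h_J\|_1
\le4L\lambda\sqrt{s_\alpha}\,\|\hU h\|_n+4L\delta s_\alpha\lambda\|h\|_1 .
\]
On the right, the first term is at most $\|\hU h\|_n^2+4L^2\lambda^2s_\alpha$.
The second is at most $\lambda\|h\|_1/2$, since $\delta s_\alpha\to0$. Hence
$\|h\|_1\le8L^2s_\alpha\lambda$.

\medskip\noindent\textbf{(b) The nodewise regressions.}
By \eqref{eq:node}, $\|\hU\wh c_j\|_n\le\wh\tau_j$ and
$\|\wh c_j\|_1\le1+\wh\tau_j^2/\lambda_j$. Since $\lambda_j\ge\delta$,
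inequality \eqref{eq:key} with $v=\wh c_j$ and $J=\{j\}$ gives
\[
1\le L\wh\tau_j+L\delta+L\wh\tau_j^2 .
\]
If $\wh\tau_j\le1/(2L)$, the right side is at most $3/4+L\delta<1$. So
$\wh\tau_j>1/(2L)$ for every $j$ on $\cE$. The optimality conditions for
\eqref{eq:node} say that, for $k\ne j$,
\begin{equation}\label{eq:kkt}
|(\hS\wh c_j)_k|\le\lambda_j,\qquad
\wh c_{jk}(\hS\wh c_j)_k=-\lambda_j|\wh c_{jk}| .
\end{equation}
Summing the equalities over $k\ne j$ shows that $(\hS\wh c_j)_j=\wh\tau_j^2$.
Thus $\Om\hS$ has unit diagonal, and
$\|I-\Om\hS\|_{\max}\le\max_j\lambda_j/\wh\tau_j^2\le4L^2\max_j\lambda_j$.

\medskip
Inserting (a) and (b) into \eqref{eq:ZD}, we obtain
\[
\|\Delta\|_\infty\le32L^4\sqrt n\,s_\alpha\lambda\max_j\lambda_j
\le C\sqrt n\,s_\alpha\rho^2
\le C\Big(\frac{s_\alpha\log n\log p}{\sqrt n}
+\frac{s_\alpha\sqrt n}{p}\Big).
\]
This tends to zero by Assumption~4 and \eqref{eq:dim}.
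\end{proof}

\subsection{Proof of Corollary \ref{cor:p}}

\begin{proof}
Work on $\cE\in\cF$ and put $V_j=[\Om\hS\Om\T]_{jj}$. By the Cauchy--Schwarz
inequality, $1=(\Om\hS)_{jj}^2\le V_j\hS_{jj}$, so $V_j\ge1/L$. Given $\cF$,
the variable $W=Z_j/(\sigma V_j^{1/2})$ is standard normal, and
$p^*=2-2\Phi(|W|)$ is uniform. Theorem~\ref{thm:main} gives
$\sqrt n\,\wh\alpha_j^d/(\wh\sigma V_j^{1/2})=W+o_P(1)$, and hence
$p_{\alpha_j}=p^*+o_P(1)$. For each $x>0$,
\[
\sup_{t\in[0,1]}\big|\PP(p_{\alpha_j}\le t\mid\cF)-t\big|
\le x+\PP\big(|p_{\alpha_j}-p^*|>x\mid\cF\big)=x+o_P(1)
\]
by Markov's inequality. This proves the first claim. The supremum is at most
one, so its expectation also tends to zero. Therefore
$\PP(\{p_{\alpha_j}\le t\}\cap A)=t\,\PP(A)+o(1)$ uniformly in $t\in[0,1]$ and
$A\in\cF$, which is the second claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
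Pass to a subsequence on which $\bar s\sqrt n/p\ge\kappa$ for some
$\kappa\in(0,1]$. Then $p=o(n)$. The integer
$m=\min(\bar s,\lceil p/\sqrt n\rceil)$ satisfies
\[
\sqrt n\,m\rho^2\ge m\sqrt n/p\ge\kappa,\qquad
m\rho\le2\bar s\,r_{n,p}+\sqrt{p/n}+p^{-1/2}\to0 .
\]
In particular $m=o(\sqrt p)$.

\medskip\noindent\textbf{(a) The model.}
Put $J=[m]$, $j=m+1$, $K=1$, $\alpha_s=0$, $\gamma_s=0$ and
\[
\alpha=\one_J,\qquad B=\one_{[p]\setminus[m+1]},\qquad
\Sigma_u=I+\frac1{2m}\big(e_j\one_J\T+\one_Je_j\T\big).
\]
Let $s_i,f_i,\xi_i\sim N(0,1)$ and $u_i\sim N(0,\Sigma_u)$ be independent. Then
$B\T B/p\to1$, the spectrum of $\Sigma_u$ lies in $[1/2,3/2]$, its absolute row
sums are at most $3/2$, and each row of $\Sigma_u^{-1}$ has at most $m$ nonzero
off-diagonal entries. Any product of two coordinates of $u_i$ has variance at
least one. The variables $p^{-1/2}B\T u_i$ and
$p^{-1/2}(u_i\T u_l-\E u_i\T u_l)$ are Gaussian linear and centered quadratic
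forms of bounded variance, so their fourth moments are bounded. All of
Assumptions 1--4 of \citet{scw26} thus hold, where the factor $p^{-1/2}$ in
their Assumption~3 is read inside the fourth power, as in \citet{flm13}.

Work on $\cE\cap\{\|\eta\|_\infty\le2\sqrt L\,\eps\}$, whose probability tends
to one by \eqref{eq:noise}. The first $m+1$ rows of $\Sigma_R$ are those of
$\Sigma_u$, and $\hS-\Sigma_R=\Sigma_R(\Theta\hS-I)$. By \eqref{eq:inverse} and
symmetry,
\begin{equation}\label{eq:block}
\hS_{kl}=(\Sigma_u)_{kl}+O(\delta)
\quad\text{uniformly over }\min(k,l)\le m+1 .
\end{equation}

\medskip\noindent\textbf{(b) The two minimizers.}
Up to additive constants, the objectives \eqref{eq:lasso} and \eqref{eq:node}
both have the form
\[
\tfrac12v\T\hS v-(t\hS\one_J+g)\T v+\rho\|v\|_1,
\qquad \|g\|_\infty=O(\delta)=o(\rho).
\]
For \eqref{eq:lasso}, take $t=1$ and $g=\eta$. For \eqref{eq:node}, write
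$c=e_j-v$ with $v_j$ fixed at zero, and take $t=1/(2m)$. Then $g$ is
$\hS(e_j-t\one_J)$ with its $j$th coordinate set to zero, which is $O(\delta)$
by \eqref{eq:block}.

The absolute row sums of $\hS_{JJ}-I$ are $O(m\delta)=o(1)$. So $\hS_{JJ}$ is
invertible, and the coordinates of $d=\hS_{JJ}^{-1}(\rho\one-g_J)$ are
uniformly $\rho(1+o(1))$. Define $v$ by $v_J=t\one-d$ and $v_{J^c}=0$. Its
coordinates in $J$ are positive, because $\rho=o(t)$. At $v$, the negative
gradient of the smooth part of the objective is $g+\hS_{\cdot J}d$. This equals
$\rho$ on $J$. By \eqref{eq:block}, its other coordinates are at most
$(1/2+o(1))\rho<\rho$ in absolute value. Hence $v$ is a minimizer. All
minimizers share this gradient, so all are supported on $J$, and invertibility
of $\hS_{JJ}$ makes $v$ the only one.

\medskip\noindent\textbf{(c) The bias.}
By (b), $h=\wh\alpha-\alpha$ equals $-\rho(1+o(1))$ on $J$ and vanishes
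elsewhere. Also $\wh c_{jk}<0$ for $k\in J$, so \eqref{eq:kkt} gives
$(\hS\wh c_j)_k=\rho$ for these $k$. By \eqref{eq:block},
$\wh\tau_j^2=(\hS\wh c_j)_j=1-1/(4m)+o(1)$. No $\wh\tau_k$ vanishes, since
part (b) of Section~\ref{sec:main} does not use \eqref{eq:dim}. The terms in
\eqref{eq:ZD} therefore satisfy
\[
\Delta_j=(1+o(1))\frac{\sqrt n\,m\rho^2}{\wh\tau_j^2}\ge\kappa-o(1),\qquad
\Var(Z_j\mid\cF)=\frac{\|\hU\wh c_j\|_n^2}{\wh\tau_j^4}
\le\frac1{\wh\tau_j^2}\le2 .
\]
As $\alpha_j=0$, it follows that
$\liminf\PP(\sqrt n\,\wh\alpha_j^d>\kappa/2)\ge\Phi(\kappa/4)>1/2$. Under any
decomposition of the form \eqref{eq:main}, the symmetry of the Gaussian term
would make this probability at most $1/2+o(1)$.
\end{proof}

\section{Technical Lemma}\label{sec:lemma}

We use Bernstein's inequality in the following form
\citep[Lemma~2.7.7 and Corollary~2.8.3]{ver18}. There is an absolute constant
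$c>0$ such that, if $(X_i,Y_i)$ are i.i.d.\ pairs of real random variables with
$\|X_i\|_{\psi_2},\|Y_i\|_{\psi_2}\le\nu$, then
\begin{equation}\label{eq:bern}
\PP\Big(\Big|\frac1n\sum_{i=1}^nX_iY_i-\E X_1Y_1\Big|>\nu^2t\Big)
\le2e^{-cnt^2},\qquad 0<t\le1 .
\end{equation}

\begin{lemma}\label{lem:conc}
Suppose that Assumptions 1 and 3 hold and $\eps\to0$. For some constant $C$,
with probability tending to one,
\begin{equation}\label{eq:conc}
\max_jS_{jj}\le C,\qquad
\|S-\Sigma_R\|_{\max}+\|\Theta S-I\|_{\max}
+\|\Theta S\Theta-\Theta\|_{\max}\le C\eps .
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ and $b$ range over the $2p$ columns of $I$ and $\Theta$. Then
$a\T\Sigma_Ra$ is bounded, being either $(\Sigma_R)_{jj}\le(K+1)c_0^2$ or
$\Theta_{jj}\le1/c_1$. Since $\|B\T a\|_2^2+c_1\|a\|_2^2\le a\T\Sigma_Ra$,
\[
\|a\T r_i\|_{\psi_2}\le c_0\big(\|B\T a\|_2+\|a\|_2\big)\le C .
\]
Apply \eqref{eq:bern}, with $t$ a large constant times $\eps$, to the
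$(2p+1)^2$ pairs formed from $s_i$ and the variables $a\T r_i$. By a union
bound, with probability tending to one all their sample second moments are
within $C\eps$ of their expectations. Since $\E(s_i\,a\T r_i)=0$ and
$\E s_i^2\ge c_1$, we then have, uniformly in $a$ and $b$,
\[
a\T Sb=\frac{a\T R\T Rb}{n}-\frac{(s\T Ra/n)(s\T Rb/n)}{s\T s/n}
=a\T\Sigma_Rb+O(\eps).
\]
Every entry of the three differences in \eqref{eq:conc} has the form
$a\T(S-\Sigma_R)b$, and the choice $a=b=e_j$ also bounds $S_{jj}$.
\end{proof}

\end{document}
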